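\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}

\title{Bounded or Exponential: Counting Annealed Gibbs Measures
for Convex Losses on Cayley Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many translation-invariant annealed Gibbs measures a dataset
of size $N$ can produce on a Cayley tree of order $k\ge2$, when the coupling
is the empirical loss of a linear predictor and the loss is a convex function
$\rho$ of the residual. There is a dichotomy. If $\rho''$ is a doubling
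measure, as for least squares, the number of measures that can be
distinguished at a fixed resolution is bounded, uniformly in the data, the
sample size and the temperature. For every other convex loss and every
$N\ge2$, some dataset of size $N$ has exactly $4^{N-1}-1$
translation-invariant splitting measures at a suitable temperature, and
exponentially many of them are far apart.

For piecewise linear losses we prove an exponential upper bound, so this
order of growth is optimal. For the affine predictor with the absolute loss,
the optimal growth is polynomial. The hinge, squared hinge, logistic and
exponential classification losses admit datasets with exactly $4^N-1$
measures.
\end{abstract}

\noindent\textbf{Mathematics Subject Classifications (2010):} 82B20, 82B26,
45G10, 60K35.\\
\noindent\textbf{Keywords:} Cayley tree, annealed Gibbs measure, convex loss,
doubling measure, Hammerstein equation.

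\section{Introduction}

Fitting a linear model with a convex loss is the simplest problem of
supervised learning, since every local minimum of the empirical loss is
global. The same loss can also serve as the interaction of a spin system.
The data then determine a set of equilibrium states, and one may ask whether
convexity keeps this set small.

Abdullaev, Herrera, Rozikov and Velasco \cite{AHRV} introduced such a system
on the Cayley tree of order $k$. Each vertex carries an interaction parameter
in $[0,1]$ and a binary spin. Neighboring spins are coupled through the
empirical loss $\mathcal L_N(t,u)$, evaluated at the two parameters. For
$k=1$ they prove that the translation-invariant boundary law is unique. For
$k=2$ and the coupling $t+u$ they find at least three measures. For least
squares with the affine predictor $tx+u$, their computations report up to
four symmetry classes and become inconclusive at low temperature.

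We determine how far these multiplicity results can be improved for linear
predictors and convex losses. By a \emph{phase} we mean an annealed Gibbs
measure generated by a translation-invariant boundary law. Let
$\cN_\rho(N,\eps)$ be the largest number of phases at mutual distance at
least $\eps$ that $N$ data points can produce with the loss $\rho$. The
distance is the total variation distance of the marginals at the root. For
every $k\ge2$ and $0<\eps\le1/5$ we prove the following.

\begin{enumerate}
\item If $\rho''$ is a doubling measure, then
$\sup_N\cN_\rho(N,\eps)<\infty$ (Theorem~\ref{thm:doubling}). This covers
$\rho(z)=|z|^p$ for all $p>1$, and hence the least-squares model of
\cite{AHRV} at all temperatures.
\item If $\rho''$ is not doubling, then $N$ points can produce exactly
$4^{N-1}-1$ phases, and $\cN_\rho(N,\eps)\ge e^{(N-1)/8}$
(Theorem~\ref{thm:nondoubling}). This covers the absolute, quantile and Huber
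losses. Theorem~\ref{thm:class} treats classification losses.
\item If $\rho$ is piecewise linear, then $\cN_\rho(N,\eps)=e^{\Theta(N)}$.
For the absolute loss and the affine predictor of \cite{AHRV}, the
corresponding number is $N^{\Theta(1)}$ (Theorem~\ref{thm:pl}).
\end{enumerate}

Boundary laws for spins in $[0,1]$ solve a Hammerstein integral equation
\cite{RE,EHR}. Kernels with at least two solutions were constructed in
\cite{EHR}. Eshkabilov and Haydarov \cite{EH} constructed kernels with at
least $n$ solutions, on trees whose order grows at least exponentially with
$n$. In the other direction, a kernel of rank two has at most $k+1$ solutions
\cite{Esh}. Here the order is fixed, the logarithm of the kernel must be a
convex empirical loss, and no assumption is made on the rank.

Families of measures indexed by subsets of a discrete spin space are known
for the Potts model \cite{KRK} and for strongly coupled gradient models
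\cite{AHKM}. Superpositions of non-degenerate measures with integer spins are
studied in \cite{AM}. Our phases are also indexed by subsets, and we obtain
them by continuation from a decoupled system, as in the anti-continuum method
of MacKay and Aubry \cite{MA}. The difficulty is to find a decoupled system
inside a convex coupling, which has no strict interior maximum at which the
parameters could concentrate. We let them concentrate at different
\emph{scales} near one endpoint of $[0,1]$. The upper bounds show that the
number of available scales also limits the number of phases.

Section~2 fixes the notation. Section~3 proves a counting result and a
covering result for the integral equation. Section~4 applies them to
empirical losses, and Section~5 draws consequences for spin prediction.

\section{Preliminaries}

\subsection{Definitions}

{\bf Cayley tree.} Let $\Gamma^k=(V,L)$ be the tree in which all vertices
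have degree $q:=k+1$. The order $k\ge2$ is fixed throughout. We write $W_m$
and $V_m$ for the sphere and the ball of radius $m$ about a root $x^0$, and
$L_m$ for the set of edges in $V_m$. In an edge $\langle x,y\rangle$, the
vertex $x$ is the one closer to the root.

{\bf Interaction parameters and spins.} The state of a vertex is
$(\sigma(x),\varphi(x))\in Y:=[0,1]\times\{-1,+1\}$. The reference measure on
$Y$ is Lebesgue measure times counting measure. For a continuous function
$\mathcal L_N\ge0$ on $[0,1]^2$ and an inverse temperature $\beta>0$, set
\[
 H(\sigma,\varphi)=-\sum_{\langle x,y\rangle\in L}
 \mathcal L_N(\sigma(x),\sigma(y))\,\varphi(x)\varphi(y),
 \qquad J=\beta\mathcal L_N .
\]

{\bf Phases.} A translation-invariant boundary law is a pair $f=(f_+,f_-)$ of
positive functions with bounded logarithms such that
\begin{equation}\label{eq:bl}
 f_s(t)=\Bigl(\frac1{D_f}\sum_{s'=\pm1}\int_0^1
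 e^{ss'J(t,u)}f_{s'}(u)\,du\Bigr)^k,\qquad (t,s)\in Y,
\end{equation}
where $D_f$ is the value of the sum at $(t,s)=(0,-1)$. By
\cite[Proposition~1]{AHRV}, this equation is the compatibility condition for
the probability densities
\begin{equation}\label{eq:fv}
 \mu^{(m)}(\sigma,\varphi)\ \propto\
 \prod_{\langle x,y\rangle\in L_m}
 e^{J(\sigma(x),\sigma(y))\varphi(x)\varphi(y)}
 \prod_{x\in W_m}f_{\varphi(x)}(\sigma(x)).
\end{equation}
The splitting annealed Gibbs measure $\mu$ with these marginals is called a
\emph{phase}. The word carries no claim of extremality. Let $\pi_\mu$ be the
law of the state of the root, identified with its density, and put
\[
 \dist(\mu,\mu')=\tfrac12\|\pi_\mu-\pi_{\mu'}\|_{L^1(Y)} .
\]
A set of phases is \emph{$\eps$-separated} if its mutual distances are at
least $\eps$.

\subsection{Data-dependent couplings and the number of phases}

Let $\rho:\mathbb R\to[0,\infty)$ be convex and non-constant. Then $\rho$ is
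unbounded, and its distributional second derivative $\rho''$ is a nonzero
positive measure. A dataset consists of inputs $x_i=(a_i,b_i)\in\mathbb R^2$
and targets $y_i\in\mathbb R$. We use the linear predictor
$\mathcal F(x_i;t,u)=a_it+b_iu$, so that
\begin{equation}\label{eq:J}
 J(t,u)=\frac\beta N\sum_{i=1}^N\rho(a_it+b_iu-y_i).
\end{equation}
The affine predictor of \cite{AHRV} is the case $b_1=\dots=b_N=1$.

\begin{defn}
$\cN_\rho(N,\eps)$ is the supremum of the cardinalities of $\eps$-separated
sets of phases, over all $\beta>0$ and all datasets with at most $N$ points.
The same supremum for the affine predictor is
$\cN^{\rm aff}_\rho(N,\eps)$.
\end{defn}

\begin{defn}
The loss $\rho$ is \emph{doubling} if there is $C_\rho\ge1$ such that
$\rho''(I)\le C_\rho\,\rho''(I')$ for all adjacent bounded open intervals
$I,I'$ of equal length.
\end{defn}

This is the quasisymmetry condition of Beurling and Ahlfors \cite{BA} for the
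function $\rho'$. It holds for $|z|^p$ with $p>1$, because $|z|^{p-2}dz$ is a
doubling measure. It fails for every Lipschitz loss, because $\rho''$ is then
finite: take $I=(-l,l)$, $I'=(l,3l)$ and let $l\to\infty$.

\begin{rk}
All our examples have $a_i=b_i$. Then $J$ is symmetric and the orientation of
the edges plays no role. The upper bounds do not require symmetry.
\end{rk}

\section{An integral equation}

We begin with the reduction to a Hammerstein equation, as in \cite{EHR}.

\begin{lemma}\label{lem:ham}
The phases are in one-to-one correspondence with the positive continuous
solutions $h=(h_+,h_-)$ of
\begin{equation}\label{eq:ham}
 h_s(t)=\sum_{s'=\pm1}\int_0^1e^{ss'J(t,u)}h_{s'}(u)^k\,du .
\end{equation}
Moreover, $\pi_\mu=h^q/\|h\|_{L^q(Y)}^q$, and $\pi_\mu$ determines $\mu$.
\end{lemma}

\begin{proof}
Solutions of \eqref{eq:bl} are continuous. The formulas
$h=D_f^{-1/(k-1)}f^{1/k}$ and $f=(h/h_-(0))^k$ are mutually inverse maps
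between the solutions of \eqref{eq:bl} and of \eqref{eq:ham}. Integrating
\eqref{eq:fv} with $m=1$ over the $q$ neighbors of the root gives
$\pi_\mu\propto h^q$. Thus $\pi_\mu$ determines $h$ up to a factor, and
\eqref{eq:ham} fixes that factor since $k\ge2$.
\end{proof}

\subsection{A coupling with many scales}

Call a continuous nonincreasing function $\chi$ on $[0,\infty)$ a
\emph{profile} if
\[
 (1-v)_+\le\chi(v)\le e^{-v}\qquad(v\ge0).
\]
For a profile $\chi$, an integer $n\ge0$ and a large number $R$, put
\begin{equation}\label{eq:psi}
 M=e^R,\qquad \alpha=\frac{2R}q,\qquad
 \psi(z)=\alpha\sum_{j=1}^n\chi\Bigl(\frac{M^jz}{2R}\Bigr).
\end{equation}
The function $\psi$ is nonnegative and nonincreasing. Its steps have height
$\alpha$, with $e^\alpha=M^{2/q}$. This makes $e^{\psi(t+u)}$ a staircase
version of the Hilbert-type kernel $(t+u)^{-2/q}$, for which the Hammerstein
equation on the half-line is invariant under dilations.

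Partition $(0,1]$ into the intervals
\[
 I_j=(M^{-j-1/2},M^{-j+1/2}]\cap(0,1]\quad(0\le j<n),\qquad
 I_n=(0,M^{-n+1/2}]\cap(0,1].
\]

\begin{pro}\label{pro:count}
For every $\eps>0$ there is $R_0=R_0(k,\eps)$ with the following property.
Let $R\ge R_0$, let $n\ge0$, let $\chi$ be a profile, and let $J$ be a
continuous function such that
\begin{equation}\label{eq:near}
 |J(t,u)-c_0-\psi(t+u)|\le 1/R\quad\text{on }[0,1]^2
\end{equation}
for some constant $c_0\ge\alpha$. Then there are exactly $4^{n+1}-1$ phases
$\mu_A$, indexed by the nonempty sets
$A\subseteq\{0,\dots,n\}\times\{-1,+1\}$. If $|A|=n+1$, then
\begin{equation}\label{eq:mass}
 \sum_{j,s}\Bigl|\pi_{\mu_A}(I_j\times\{s\})
 -\frac{\mathbf 1_A(j,s)}{n+1}\Bigr|\le\eps .
\end{equation}
If $\eps\le1/20$, there is a $\frac15$-separated set of at least
$e^{(n+1)/8}$ phases.
\end{pro}

In the rest of this subsection, $c$ and $C$ are positive constants depending
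only on $k$. The symbol $o(1)$ refers to $R\to\infty$ and is uniform in
$n,j,\chi,c_0$ and $J$. Put $\theta_0=0$ and $\theta_j=1$ for $j\ge1$.

\begin{lemma}\label{lem:psi}
For large $R$ the following hold.
\begin{enumerate}
\item[(a)] $e^{\psi(z)}\le C\sum_{j=0}^nM^{2j/q}(1+M^jz)^{-4}$ for
$0\le z\le2$.
\item[(b)] $\psi(\tau M^{-j})=j\alpha-\theta_j\tau/q+o(1)$ for $0\le j\le n$,
uniformly for $\tau$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j$ be the largest index in $\{0,\dots,n\}$ with $\tau:=M^jz\le R^2$.
The terms of \eqref{eq:psi} with index above $j$ sum to at most
$\alpha\sum_{l\ge0}e^{-RM^l/2}=o(1)$. This settles the case $j=0$. Let
$j\ge1$. The terms with index below $j$ are at most $\alpha$ each. Since
$1-e^{-v}\ge\frac12\min(v,1)$ and $R\ge\sqrt\tau$, the $j$-th term is at most
$\alpha-\frac1q\min(\tau/2,\sqrt\tau)$. Hence
\[
 e^{\psi(z)}\le2M^{2j/q}e^{-\min(\tau/2,\sqrt\tau)/q}
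 \le CM^{2j/q}(1+\tau)^{-4}.
\]

(b) The terms with index above $j$ sum to at most
$\alpha\sum_{l\ge1}e^{-M^l\tau/(2R)}=o(1)$. A term with index $i<j$ lies
between $\alpha-M^{i-j}\tau/q$ and $\alpha$. If $j\ge1$, the $j$-th term is
$\alpha-\tau/q+O(\tau^2/R)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:count}]
After multiplying $h$ by $e^{c_0/(k-1)}$, we may replace the kernel in
\eqref{eq:ham} by $e^{ss'J-c_0}$. By \eqref{eq:near}, and because $\psi\ge0$
and $c_0\ge\alpha$,
\begin{equation}\label{eq:ker}
 e^{ss'J(t,u)-c_0}=\bigl(\mathbf 1_{\{s=s'\}}+o(1)\bigr)e^{\psi(t+u)} .
\end{equation}
The substitution $g_s(t)=t^{1/q}h_s(t)$ turns the equation into $g=Kg^k$,
where
\[
 (Kv)_s(t)=\sum_{s'}\int_0^1(tu)^{1/q}e^{ss'J(t,u)-c_0}\,v_{s'}(u)\,
 \frac{du}u .
\]
We work in the space of bounded Borel functions on $(0,1]\times\{-1,+1\}$
with the supremum norm. Let
$\omega_j(t)=\min\{M^jt,(M^jt)^{-1}\}^{1/q}$. Then $\omega_j\le1$ and
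$\int\omega_j\,dt/t\le2q$. Summing geometric series gives
\begin{equation}\label{eq:omega}
 \sum_{i\ne j}\omega_i(t)\le C\min\{\omega_j(t),M^{-1/(2q)}\}
 \qquad(t\in I_j).
\end{equation}
By Lemma~\ref{lem:psi}(a),
\begin{equation}\label{eq:prod}
 e^{\psi(t+u)}\le C\sum_jM^{2j/q}(1+M^jt)^{-2}(1+M^ju)^{-2}.
\end{equation}
Since $(M^jt)^{1/q}(1+M^jt)^{-2}\le\omega_j(t)$, the kernel of $K$ with
respect to $du/u$ is at most $C\sum_j\omega_j(t)\omega_j(u)$.

\medskip
{\sl Step 1. A bound on all solutions.} Let $h$ be a positive continuous
solution, and put
\[
 Q(t)=\int_0^1e^{\psi(t+u)}\bigl(h_+^k+h_-^k\bigr)(u)\,du,\qquad
 p_j=M^{j/q}\int_0^{M^{-j}}Q^k\,du .
\]
The function $Q$ is nonincreasing. By \eqref{eq:ker}, $h_\pm\le2Q$ and
$h_++h_-\ge Q/2$, so $cQ^k\le h_+^k+h_-^k\le CQ^k$. For $t,u\le M^{-j}$,
Lemma~\ref{lem:psi}(b) gives
$e^{\psi(t+u)}\ge e^{\psi(2M^{-j})}\ge cM^{2j/q}$. Hence $Q\ge cM^{j/q}p_j$
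on $[0,M^{-j}]$. As $q=k+1$, this implies $p_j\ge cp_j^k$, and so $p_j\le C$.
By the monotonicity of $Q$,
\[
 M^{j/q}\int_0^1(1+M^ju)^{-2}Q^k\,du\le p_j\sum_{l\ge0}(1+l)^{-2}\le C .
\]
Together with \eqref{eq:prod}, this yields $g_s\le C\sum_i\omega_i$. By
\eqref{eq:omega},
\begin{equation}\label{eq:apriori}
 0<g_s(t)\le C\omega_j(t)\qquad(t\in I_j).
\end{equation}

\medskip
{\sl Step 2. Decoupling of the scales.} Define
\[
 \Phi_j(t)=c_j'\,(M^jt)^{1/q}e^{-\theta_jM^jt/q}\,\mathbf 1_{I_j}(t),
 \qquad
 (K_0v)_s(t)=\sum_j\Phi_j(t)\int_0^1\Phi_j(u)v_s(u)\,\frac{du}u ,
\]
where $c_j'$ is chosen so that $\int\Phi_j^q\,dt/t=1$. Then $c_j'=1+o(1)$ and
$\Phi_j\le C\omega_j$. We claim that the operator norm
\[
 \eta:=\|K-K_0\|
\]
is $o(1)$. Fix $T>1$ and let $t\in I_j$. Both kernels are bounded by
$C\sum_i\omega_i(t)\omega_i(u)$. So the set of $u$ for which
$(M^jt,M^ju)\notin[1/T,T]^2$ contributes at most $C(T^{-1/q}+M^{-1/(2q)})$ to
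the integral of their absolute difference. The remaining $u$ lie in $I_j$ for
large $R$ and have measure at most $2\ln T$ with respect to $du/u$. There the
kernels differ by $o(1)$, by \eqref{eq:ker} and Lemma~\ref{lem:psi}(b).
Letting $R\to\infty$ and then $T\to\infty$ proves the claim.

\medskip
{\sl Step 3. Counting.} For each set $A$, including the empty set, put
$g^A_s=\sum_{j:(j,s)\in A}\Phi_j$. The $\Phi_j$ have disjoint supports. Hence
$g^A=K_0(g^A)^k$, and $\Pi v:=K_0\bigl((g^A)^{k-1}v\bigr)$ defines a
projection of norm at most $C$. Therefore
\[
 (\mathrm{Id}-k\Pi)^{-1}=\mathrm{Id}-\tfrac k{k-1}\Pi
\]
has norm at most $C$. Consider the map
\[
 \Psi(g)=g-(\mathrm{Id}-k\Pi)^{-1}\bigl(g-K\max(g,0)^k\bigr).
\]
We have $\|\Psi(g^A)-g^A\|\le C\eta$. On the ball of radius $r\le1$ about
$g^A$, the derivative of $\Psi$ has norm at most $C(\eta+r)$. Fix $r=r(k)$ so
small that $Cr\le1/4$ and that the balls for different $A$ are disjoint. This
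is possible because $\sup\Phi_j\ge c$. For large $R$, the map $\Psi$ is a
contraction of the closed ball into itself. So each ball contains exactly one
solution of $g=K\max(g,0)^k$, and this solution is nonnegative.

For $A=\emptyset$ the solution is $0$. For $A\ne\emptyset$ it is nonzero.
Then $h=t^{-1/q}g$ has an integrable $k$-th power, and the equation shows
that $h$ extends to a positive continuous solution. This defines $\mu_A$.

Conversely, let $g$ come from a phase. By \eqref{eq:apriori},
$\|g\|\le C$, and so
\[
 g_s=\sum_j\lambda_{j,s}\Phi_j+O(\eta),\qquad
 \lambda_{j,s}=\int\Phi_j\,g_s^k\,\frac{du}u\in[0,C].
\]
Substituting the first formula into the second gives
$\lambda_{j,s}=\lambda_{j,s}^k+O(\eta)$. Thus each $\lambda_{j,s}$ is within
$O(\eta)$ of $0$ or $1$, and $\|g-g^A\|\le C\eta<r$ for some $A$. Hence there
are no other phases.

\medskip
{\sl Step 4. Separation.} The mass $\pi_{\mu_A}(I_j\times\{s\})$ is
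proportional to $\int_{I_j}g_s^q\,dt/t$. By \eqref{eq:apriori},
$|g_s^q-(g_s^A)^q|\le C\eta\,\omega_j^k$ on $I_j$. So this integral equals
$\mathbf 1_A(j,s)+O(\eta)$. There are $2(n+1)$ pairs $(j,s)$, and
\eqref{eq:mass} follows for $|A|=n+1$.

To a word $(s_0,\dots,s_n)\in\{-1,+1\}^{n+1}$ assign
$A=\{(j,s_j):0\le j\le n\}$. By Hoeffding's inequality, at most a fraction
$e^{-(n+1)/8}$ of all words differ from a given word in fewer than $(n+1)/4$
places. A greedy choice therefore gives at least $e^{(n+1)/8}$ words at
mutual Hamming distance at least $(n+1)/4$; this is the Gilbert--Varshamov
argument. By \eqref{eq:mass}, their phases are at mutual distance at least
$1/4-\eps$.
\end{proof}

\subsection{A covering bound for convex couplings}

Now let $J$ be any coupling of the form \eqref{eq:J}. It is nonnegative,
convex and Lipschitz on $[0,1]^2$. Derivatives of convex functions are right
derivatives, and $d(u)=\min(u,1-u)$.

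\begin{lemma}\label{lem:logconvex}
Let $U$ be convex and Lipschitz on $[0,1]$, and let $\nu$ be the probability
measure with density proportional to $e^U$. Then
\[
 \int|U'(u)|\,d(u)\,\nu(du)\le1,\qquad
 |U'(\tfrac12)|\int d(u)\,\nu(du)\le6 .
\]
\end{lemma}

\begin{proof}
Normalize $F=e^U$ to have integral $1$, and let $u_0$ be a minimum point of
$F$. Integration by parts on both sides of $u_0$ gives
\[
 \int_0^1|F'(u)|\,d(u)\,du
 \le-2d(u_0)F(u_0)+\int_0^1|d'(u)|F(u)\,du\le1 .
\]
We prove the second bound for any subgradient $p$ of $U$ at $1/2$. By
reflection we may assume $p>0$. By the first bound, the set $\{|U'|\ge p/4\}$
contributes at most $4$ to $p\int d(u)\,\nu(du)$. If $|U'(u)|<p/4$, then
$u\le1/2$, and for $v\in[3/4,1]$ we have
$U(v)\ge U(1/2)+p/4\ge U(u)+p/8$. Hence $F(u)\le4e^{-p/8}$. Such $u$
contribute at most $\frac p2e^{-p/8}<2$.
\end{proof}

For a solution $h$ of \eqref{eq:ham}, define
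\[
 P(t)=\int_0^1e^{J(t,u)}\bigl(h_+^k+h_-^k\bigr)(u)\,du,\qquad
 U_t(u)=J(t,u)+k\ln P(u),
\]
\[
 Z(t)=\int_0^1e^{U_t(u)}\,du,\qquad \nu_t(du)=Z(t)^{-1}e^{U_t(u)}\,du .
\]
By H\"older's inequality $\ln P$ is convex, and hence so is $U_t$. Since
$J\ge0$,
\begin{equation}\label{eq:P}
 h_\pm\le P\le h_++h_-,\qquad Z\le2^{k-1}P .
\end{equation}
The next proposition uses a grid that is refined towards the endpoints. Such
grids were used by Birg\'e \cite{Bi} for monotone densities. Here we refine
only at the scales dictated by the slopes of $J$.

\begin{pro}\label{pro:cover}
Fix $\gamma\in\mathbb R$, $\Theta\ge1$, a finite set $\cS\subset(0,\infty)$
and a Borel function $\Lambda:[0,1]^2\to\cS\cup\{0\}$. Suppose that, for all
$t,u$, the function $v\mapsto J(t,v)-\gamma v$ is $\Lambda(t,u)$-Lipschitz
between $u$ and $1/2$. Then every $\eps$-separated set of phases satisfying
\begin{equation}\label{eq:moment}
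 \int\Lambda(t,u)\,d(u)\,\nu_t(du)\le\Theta\qquad\text{for all }t\in[0,1]
\end{equation}
has at most $e^{C(|\cS|+1)}$ elements, where $C=C(k,\eps,\Theta)$.
\end{pro}

\begin{proof}
{\sl The grid.} Let $0<\delta<1$ and
$\cS'=(\cS\cup\{|\gamma|\})\setminus\{0\}$. Cut $[0,1]$ at $1/2$ and at those
of the points
\[
 j\delta/\lambda,\quad 1-j\delta/\lambda\qquad
 (\lambda\in\cS',\ 0\le j\le\lceil\Theta/\delta^2\rceil)
\]
that lie in $[0,1]$. This gives $m\le6(|\cS|+2)\Theta/\delta^2$ cells. If $u$
is interior to a cell $I$ and $\lambda\in\cS'\cup\{0\}$, then
\begin{equation}\label{eq:cell}
 \lambda\,d(u)\le\Theta/\delta\quad\Longrightarrow\quad\lambda|I|\le\delta .
\end{equation}
Let $u_I$ be the endpoint of $I$ closer to $1/2$, and put
\[
 E_I=\{t:\ J(t,u_I)+\gamma(v-u_I)\le J(t,v)+\delta\ \text{ for all }v\in I\}.
\]
For a solution $h$ satisfying \eqref{eq:moment}, define
\begin{equation}\label{eq:approx}
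 \tilde h_s(t)=\sum_I\mathbf 1_{E_I}(t)\,e^{J(t,u_I)}
 \int_Ie^{\gamma(u-u_I)}h_s^k\,du
 +\sum_Ie^{-J(t,u_I)}\int_Ih_{-s}^k\,du .
\end{equation}
The function $\tilde h$ lies in a subspace of $L^q(Y)$ that has dimension at
most $4m$ and does not depend on $h$.

\medskip
{\sl The error.} Fix $t$, and let
\[
 B_1=\{u:\Lambda(t,u)d(u)>\Theta/\delta\},\qquad
 B_2=\{u:|\gamma|d(u)>\Theta/\delta\}.
\]
By \eqref{eq:moment}, $\int_{B_1}e^{U_t}\le\delta Z(t)$. Almost everywhere,
$|\gamma|\le\Lambda(t,\cdot)+|U_t'|+|k(\ln P)'|$. Since $P^k\le e^{U_t}$,
Lemma~\ref{lem:logconvex} for $U_t$ and for $k\ln P$ gives
\[
 \int_0^1|\gamma|\,d(u)P(u)^k\,du\le(\Theta+2)Z(t),\qquad\text{so}\qquad
 \int_{B_2}P^k\le3\delta Z(t).
\]
Let $u\notin B_1$ be interior to a cell $I$. By \eqref{eq:cell},
$\Lambda(t,u)|I|\le\delta$, and hence
\begin{equation}\label{eq:lin}
 |J(t,u)-J(t,u_I)-\gamma(u-u_I)|\le\delta .
\end{equation}
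Moreover, the convex function $v\mapsto J(t,v)-\gamma v$ has a supporting
line at $u_I$ whose slope is at most $\Lambda(t,u)$ in absolute value. Thus
$t\in E_I$.

Compare the first sum in \eqref{eq:approx} with the term $s'=s$ of
\eqref{eq:ham}, using $h_s\le P$. Off $B_1$ the integrands differ by at most
$2\delta e^{U_t}$, by \eqref{eq:lin}. On $B_1$ they differ by at most
$2e^{U_t}$, by the definition of $E_I$. The error is at most $4\delta Z(t)$.

Next compare the second sum with the term $s'=-s$. Off $B_1\cup B_2$ we have
$|J(t,u)-J(t,u_I)|\le2\delta$, by \eqref{eq:cell} and \eqref{eq:lin}. As
$J\ge0$, the integrands differ by at most $2\delta P^k$ there, and by at most
$P^k$ everywhere. The error is at most $6\delta Z(t)$.

By \eqref{eq:P} we conclude that
\[
 \|h-\tilde h\|_q\le C_1\delta\|h\|_q,\qquad C_1=C_1(k).
\]

\medskip
{\sl The covering.} Assume $C_1\delta\le1$, and write $\hat h=h/\|h\|_q$. By
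a volume comparison, the ball of radius $2$ in a normed space of dimension at
most $4m$ is covered by at most $(5/\delta)^{4m}$ balls of radius $\delta$.
So the phases satisfying \eqref{eq:moment} fall into at most
$(5/\delta)^{4m}$ classes, within each of which
$\|\hat h-\hat h'\|_q\le2(C_1+1)\delta$. By H\"older's inequality,
\[
 \dist(\mu,\mu')\le\frac q2\int_Y|\hat h-\hat h'|
 \bigl(\hat h^k+(\hat h')^k\bigr)\le q\|\hat h-\hat h'\|_q .
\]
For sufficiently small $\delta=\delta(k,\eps)$, an $\eps$-separated set meets
each class at most once.
\end{proof}

\section{Hamiltonians with convex-loss coupling functions}

In the constructions below, $R\ge R_0(k,1/20)$ is a fixed large number such
that $M=e^R$ is an integer.

\subsection{Case 1. Doubling losses}

\begin{thm}\label{thm:doubling}
If $\rho$ is doubling, then $\cN_\rho(N,\eps)\le C(k,\eps,C_\rho)$ for all
$N\ge1$ and $\eps>0$.
\end{thm}

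\begin{proof}
In this proof $c>0$ depends only on $C_\rho$. A doubling measure has no
atoms, so $\rho$ is continuously differentiable. Applying the doubling
condition to successive translates gives
\begin{equation}\label{eq:sub}
 \rho''(I')\ge c\,\rho''(I)\qquad
 \text{for intervals }I'\subseteq I\text{ with }|I'|\ge|I|/8 .
\end{equation}
Let $l_i=\max(|a_i|,|b_i|)$, and let $T_i$ be the range of $a_it+b_iu-y_i$ on
$[0,1]^2$. Then $|T_i|\le2l_i$. Put
\[
 D=\frac\beta N\sum_il_i\,\rho''(T_i)=D_1+D_2,
\]
where $D_1$ collects the terms with $|a_i|>|b_i|$. The oscillation of
$\partial_uJ$ on the square is at most $D$. So Proposition~\ref{pro:cover}
applies with $\gamma=\partial_uJ(0,0)$, $\Lambda\equiv D$ and $|\cS|\le1$. It
remains to prove \eqref{eq:moment} for every phase, with
$\Theta=\Theta(C_\rho)$.

For a convex function $U$ on $[0,1]$, set
\[
 (\Delta U)(u)=(1-u)\,U\Bigl(\frac u2\Bigr)
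 +u\,U\Bigl(\frac{1+u}2\Bigr)-U(u)\ge0 .
\]
Suppose that $U(u)=\rho(z\pm l_iu)$, with the argument staying in $T_i$. Then
$(\Delta U)(u)$ is the integral against $\rho''$ of a tent function. The tent
has height $u(1-u)l_i/2$ and is supported on a subinterval of $T_i$ of length
$l_i/2$. On the middle half of its support it is at least a quarter of its
height. By \eqref{eq:sub},
$(\Delta U)(u)\ge c\,l_i\,\rho''(T_i)\,d(u)$. Summing over $i$ gives
\[
 \bigl(\Delta J(\cdot,v)\bigr)(u)\ge cD_1d(u),\qquad
 \bigl(\Delta J(t,\cdot)\bigr)(u)\ge cD_2d(u)
\]
for all $t,u,v$. By H\"older's inequality with exponents $1/(1-u)$ and $1/u$,
the first bound implies $(\Delta\ln P)(u)\ge cD_1d(u)$. Hence
$(\Delta U_t)(u)\ge cDd(u)$, and
\[
 e^{U_t(u)}\le e^{-cDd(u)}\bigl(e^{U_t(u/2)}+e^{U_t((1+u)/2)}\bigr).
\]
The bracket has integral $2Z(t)$. Therefore
\[
 \int D\,d(u)\,\nu_t(du)\le2\sup_{y\ge0}ye^{-cy},
\]
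which is \eqref{eq:moment}.
\end{proof}

\subsection{Case 2. All other convex losses}

We first show that any failure of the doubling condition produces an
approximate profile.

\begin{lemma}\label{lem:window}
Suppose that $\rho$ is not doubling, and let $m\ge3$ be an integer. Then
there are $z_0\in\mathbb R$, $w\ne0$, $\kappa>0$ and an affine function $l$
such that
\[
 \chi_m(v):=\kappa\,\rho(z_0+wv)-l(v)
\]
is nonincreasing on $[0,m/3]$ and satisfies
$(1-v)_+\le\chi_m(v)\le(1+v/m)^{-m}$ there.
\end{lemma}

\begin{proof}
After an affine change of variable, possibly reversing the orientation, we
may assume that $\rho''((0,1))>4^m\rho''((1,2))$. For $z\le2$ put
\[
 G(z)=\int_{(z,2)}(\zeta-z)\,\rho''(d\zeta).
\]
This function is nonnegative, nonincreasing and convex, and it differs from
$\rho$ by an affine function. Also
\[
 G(-1)\ge\rho''((0,1))>4^m\rho''((1,2))\ge4^mG(1).
\]
The function $(z+2)^mG(z)$ vanishes at $-2$, and on $[1,2]$ it is smaller
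than at $-1$. So its maximum over $[-2,2]$ is positive and is attained at
some $z_0\in(-2,1)$. Set
\[
 \chi_m(v)=\frac{G\bigl(z_0+(z_0+2)v/m\bigr)}{G(z_0)},\qquad -m<v\le m/3 .
\]
The argument of $G$ stays in $(-2,2)$. By maximality,
$\chi_m(v)\le(1+v/m)^{-m}$, with equality at $v=0$. Since this holds on both
sides of $0$, every subgradient of $\chi_m$ at $0$ equals $-1$. Convexity
gives $\chi_m(v)\ge1-v$.
\end{proof}

\begin{thm}\label{thm:nondoubling}
Suppose that $\rho$ is not doubling. For every $N\ge2$ there are a dataset of
size $N$ with $a_i=b_i$ and a value $\beta>0$ for which there are exactly
$4^{N-1}-1$ phases. Moreover,
\[
 \cN_\rho(N,\tfrac15)\ge e^{(N-1)/8}.
\]
\end{thm}

\begin{proof}
Put $n=N-2$, $v_j=M^j/(2R)$ and $\bar v=v_1+\dots+v_n$. The numbers
\[
 \eta_m=\sup_{v\ge0}\bigl((1+v/m)^{-m}-e^{-v}\bigr)
\]
tend to $0$. Choose $m\ge\max(3,12\bar v)$ so large that
$\alpha\bigl(n\eta_m+(7/6)^{-m}\bigr)\le1/R$, and apply
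Lemma~\ref{lem:window}. The function
\[
 \chi(v)=\min\bigl\{\chi_m(\min(v,m/3)),\,e^{-v}\bigr\}
\]
is a profile, and $0\le\chi_m-\chi\le\eta_m$ on $[0,m/3]$. Take
$\beta=N\alpha\kappa$ and the data
\[
 \begin{array}{lll}
 a_j=b_j=wv_j, & y_j=-z_0 & (1\le j\le n),\\[1mm]
 a_{n+1}=b_{n+1}=-w\bar v,\quad & y_{n+1}=-z_0-wm/3, &\\[1mm]
 a_N=b_N=0, & y_N\text{ to be chosen.} &
 \end{array}
\]
Write $z=t+u\in[0,2]$. The sum $\sum_jl(v_jz)+l(m/3-\bar vz)$ does not depend
on $z$. Hence
\[
 J(t,u)=c_0+\alpha\sum_{j=1}^n\chi_m(v_jz)+\alpha\,\chi_m(m/3-\bar vz)
\]
with a constant $c_0$. Since $\rho$ is unbounded, we can choose $y_N$ so that
$c_0\ge\alpha$. As $m/3-\bar vz\in[m/6,m/3]$, the last term lies between $0$
and $\alpha(7/6)^{-m}$. Thus \eqref{eq:near} holds, and
Proposition~\ref{pro:count} gives both assertions.
\end{proof}

Theorems~\ref{thm:doubling} and~\ref{thm:nondoubling} together give the
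dichotomy. For $0<\eps\le1/5$, the sequence $\cN_\rho(N,\eps)$ is bounded if
and only if $\rho$ is doubling, and otherwise it grows at least
exponentially.

\subsection{Case 3. Piecewise linear losses}

\begin{thm}\label{thm:pl}
Let $0<\eps\le1/5$.
\begin{enumerate}
\item[(a)] If $\rho$ is piecewise linear with $r$ break points, there is
$C=C(k,\eps,r)$ such that
\[
 e^{(N-1)/8}\le\cN_\rho(N,\eps)\le e^{CN}\qquad(N\ge2).
\]
\item[(b)] If $\rho(z)=|z|$, there are $c=c(k)>0$, $N_0=N_0(k)$ and
$C=C(k,\eps)$ such that
\[
 N^c\le\cN_\rho^{\rm aff}(N,\eps)\le N^C\qquad(N\ge N_0).
\]
\end{enumerate}
\end{thm}

\begin{proof}
{\sl Upper bounds.} The bounds obtained below increase with $N$, so it
suffices to treat datasets with exactly $N$ points. Let
$p(t)=\partial_uJ(t,1/2)$, and let $\mathcal G$ be the set of values of $p$.
The function $p$ is locally constant outside a set of at most $rN$ points, so
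$|\mathcal G|\le2rN+1$.

Given a phase, put $\gamma_0=-k(\ln P)'(1/2)$, and let $\gamma$ be an element
of $\mathcal G$ nearest to $\gamma_0$. Define
\[
 \Lambda_0(t,u)=|p(t)-\gamma|+|\partial_uJ(t,u)-p(t)| .
\]
By convexity, this is a Lipschitz constant of $v\mapsto J(t,v)-\gamma v$
between $u$ and $1/2$. Since $p(t)\in\mathcal G$,
\[
 |p(t)-\gamma|\le2|p(t)-\gamma_0|=2|U_t'(\tfrac12)| .
\]
Since $J(t,\cdot)$ and $\ln P$ are both convex,
$|\partial_uJ(t,u)-p(t)|\le|U_t'(u)-U_t'(\frac12)|$. Lemma~\ref{lem:logconvex}
now gives
\[
 \int\Lambda_0(t,u)\,d(u)\,\nu_t(du)\le1+3\cdot6=19 .
\]
Let $\Lambda$ be obtained by rounding each nonzero value of $\Lambda_0$ up to
an integer power of $2$, and let $\cS_\gamma$ be its set of nonzero values.
They depend on the phase only through $\gamma$, and \eqref{eq:moment} holds
with $\Theta=38$. By Proposition~\ref{pro:cover}, an $\eps$-separated set has
at most
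\begin{equation}\label{eq:sum}
 \sum_{\gamma\in\mathcal G}e^{C(|\cS_\gamma|+1)}
\end{equation}
elements.

For (a), list the $rN$ numbers
$\frac\beta N|b_i|\times(\text{jump of }\rho')$ as
$e_1\le\dots\le e_{rN}$, and put $\Sigma_i=e_1+\dots+e_i$. Every value
$z>0$ of $|\partial_uJ(t,u)-p(t)|$ is the sum of a subfamily of the $e_i$. If
$j$ is the largest index used, then $e_j\le z\le\Sigma_j$. The least $i$ with
$\Sigma_i\ge z$ therefore satisfies $i\le j$ and $\Sigma_i<z+e_i\le2z$. Now
$\Lambda_0$ lies between the larger of its two terms and twice that term.
Hence every nonzero value of $\Lambda_0$ lies in $[y/2,2y]$, where $y$ is
either some $\Sigma_i$ or some $|\gamma'-\gamma|$ with
$\gamma'\in\mathcal G$. So $|\cS_\gamma|\le3(3rN+1)$, and \eqref{eq:sum} is
at most $e^{CN}$.

For (b), $\partial_uJ$ takes values in $\frac\beta N\{-N,\dots,N\}$, so
$\Lambda_0$ takes values in $\frac\beta N\{0,\dots,4N\}$. Hence
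$|\cS_\gamma|\le\log_2(4N)+2$, and \eqref{eq:sum} is at most $(2N)^C$.

\medskip
{\sl Lower bounds.} In (a) the loss is Lipschitz, so
Theorem~\ref{thm:nondoubling} applies. For (b), let $N\ge4M$ and
$n=\lfloor\log_M(N/4)\rfloor$. Take $a_i=b_i=1$ for all points. For each
$1\le j\le n$, use $M^j$ points with target $\zeta_j=2RM^{-j}\le1$ and $M^j$
points with target $2$. The number of points is $N'\le4M^n\le N$. For
$z\le2$,
\[
 |z-\zeta_j|+|z-2|=2(\zeta_j-z)_++2-\zeta_j .
\]
With $\beta=N'/(2q)$ and $\chi(v)=(1-v)_+$ we obtain exactly
\[
 J(t,u)=c_0+\psi(t+u),\qquad
 c_0=\frac1{2q}\sum_{j=1}^nM^j(2-\zeta_j)\ge\frac M{2q}\ge\alpha .
\]
Proposition~\ref{pro:count} gives a $\frac15$-separated set of at least
$e^{(n+1)/8}\ge(N/4)^{1/(8R)}$ phases.
\end{proof}

\subsection{Case 4. Classification losses}

For labels $y_i\in\{-1,+1\}$, the loss is usually a function of the margin.
The coupling is then
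$J(t,u)=\frac\beta N\sum_i\rho\bigl(y_i(a_it+b_iu)\bigr)$.

\begin{thm}\label{thm:class}
Let $\rho(z)$ be one of $(1-z)_+$, $(1-z)_+^2$, $\ln(1+e^{-z})$ and $e^{-z}$.
For every $N\ge1$ and all labels $y_1,\dots,y_N$, there are inputs with
$a_i=b_i$ and a value $\beta>0$ for which there are exactly $4^N-1$ phases.
At least $e^{N/8}$ of them form a $\frac15$-separated set.
\end{thm}

\begin{proof}
Each of these functions is nonincreasing, convex and log-concave. For the
logistic loss, log-concavity holds because it is the tail integral of the
log-concave function $(1+e^z)^{-1}$. Put $w=-\rho(0)/\rho'(0)$ and
$\chi(v)=\rho(wv)/\rho(0)$. The tangent lines at $0$ to $\chi$ and to
$\ln\chi$ show that $\chi$ is a profile. Take $n=N-1$ and
\[
 a_j=b_j=\frac{y_jwM^j}{2R}\quad(1\le j\le n),\qquad a_N=b_N=0,\qquad
 \beta=\frac{N\alpha}{\rho(0)} .
\]
Then $J(t,u)=\alpha+\psi(t+u)$, and Proposition~\ref{pro:count} applies.
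\end{proof}

\section{Spin prediction under different phases}

Let $\mathcal E$ be an event prescribing the spins at finitely many vertices.
As in \cite{AHRV}, the prediction at a vertex $x$ is
$\widehat\varphi_\mu(x)=\mathbb E_\mu[\varphi(x)\mid\mathcal E]$. For
symmetric couplings, the distance used above controls all finite-volume
marginals and all predictions, with constants that do not involve $J$.

\begin{pro}\label{pro:pred}
Let $J$ be symmetric, and let $\mu,\mu'$ be phases.
\begin{enumerate}
\item[(a)] For $m\ge1$, the total variation distance between their marginals
on $V_m$ is at most $|W_m|\dist(\mu,\mu')$. If $V_m$ contains $x$ and the
observed vertices, then
\[
 |\widehat\varphi_\mu(x)-\widehat\varphi_{\mu'}(x)|
 \le\frac{2|W_m|}{\mu(\mathcal E)}\dist(\mu,\mu').
\]
\item[(b)] As $x$ moves away from the root, $\widehat\varphi_\mu(x)$ tends to
$\int_Ys\,\pi_\mu(dt,ds)$.
\end{enumerate}
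\end{pro}

\begin{proof}
By \eqref{eq:fv} and \eqref{eq:ham}, $\mu$ is a tree-indexed Markov chain
with transition density $e^{ss'J(t,u)}h_{s'}(u)^k/h_s(t)$. Since $J$ is
symmetric, the chain is reversible with respect to $\pi_\mu$. So every vertex
has law $\pi_\mu$. The transition density is bounded below, and Doeblin's
theorem gives (b).

For (a), let $r_y$ be the ratio $\pi_{\mu'}/\pi_\mu$ at the state of the
vertex $y$. By \eqref{eq:fv}, the density of $\mu'$ with respect to $\mu$ on
$V_m$ is $\lambda\prod_{y\in W_m}r_y^{k/q}$ for a constant $\lambda$.
Exchanging $\mu$ and $\mu'$ if necessary, we may assume $\lambda\ge1$. The
total variation distance is then
\[
 \mathbb E_\mu\Bigl(1-\lambda\prod_{y\in W_m}r_y^{k/q}\Bigr)_+
 \le\sum_{y\in W_m}\mathbb E_\mu(1-r_y)_+=|W_m|\dist(\mu,\mu').
\]
Finally,
\[
 \mu(\mathcal E)\bigl(\widehat\varphi_\mu(x)-\widehat\varphi_{\mu'}(x)\bigr)
 =\int\bigl(\varphi(x)-\widehat\varphi_{\mu'}(x)\bigr)\mathbf 1_{\mathcal E}
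 \,d(\mu-\mu'),
\]
and the integrand has oscillation at most $2$.
\end{proof}

{\bf Interpretation.} For a doubling loss and a symmetric coupling, a bounded
list of phases approximates all the others on a given ball to a given
accuracy, whatever the data and the temperature. The examples of
Theorems~\ref{thm:nondoubling} and~\ref{thm:class} behave differently when
$R\ge R_0(k,\eps)$. By \eqref{eq:mass} and Proposition~\ref{pro:pred}(b), the
limiting prediction under the phase of the word $(s_0,\dots,s_n)$ is within
$\eps$ of $(s_0+\dots+s_n)/(n+1)$. By selecting the phase, one can thus bring
the predictions at distant vertices within $\eps+1/(n+1)$ of any number in
$[-1,1]$ in the limit, regardless of the observed labels.

\begin{rk}
The counts $4^{N-1}-1$ and $4^N-1$ are exact, but they concern constructed
datasets, and we make no claim about typical random samples. The upper bounds
concern $\eps$-separated phases and do not exclude clusters of nearby phases.
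We do not know whether the total number of phases for least squares is
bounded uniformly in the data and the temperature.
\end{rk}

\end{document}
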